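# A SHORT PROOF OF VARIANCE DECAY FOR STATISTICAL FILTERS ALONG AN ITERATE SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel's statistical filter estimates an objective function and its gradient along a deterministic sequence of iterates, using independent, unbiased observations with bounded, positive definite covariances. His main theorem states that the covariance of the estimate vanishes if the iterates converge and the covariance correction is proportional to the step length. We prove this directly from the filter's normal equation, using one inequality and one passage to the limit. The proof needs only that the steps and the corrections tend to zero. For objectives with a Lipschitz gradient, the same equation repairs the proof of Patel's companion theorem on the bias, and it gives a correction under which bias and variance vanish together.

**Key words.** Stochastic Optimization, Statistical Filtering, Kalman Filter, Covariance Inflation

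## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} F(x),\qquad F(x)=\mathbb E[f(x,W)], \tag{1.1}$$

where $W$ is a random variable, $f$ is continuously differentiable in $x$, and $\nabla F(x)=\mathbb E[\nabla f(x,W)]$. Patel [4] proposed passing samples of $(f,\nabla f)$ through a Kalman Filter and giving the output to a deterministic optimizer. Because the filter's dynamics are only a Taylor approximation, its predicted covariance is inflated by a correction $T(h)$, where $h$ is the step.

Two theorems in [4] support the method. Both concern a prescribed, convergent sequence of iterates with bounded observation covariances. Theorem 3.4, which we take as the main one, says that the variance vanishes when $T(h)=c\|h\|I$. Theorem 3.5 says that the bias vanishes when $T(h)=cI$ and $\nabla F$ is Lipschitz. Three lines of earlier work bear on our proofs.

1. The closest is Patel's proof of the variance theorem, which is the only one known to us. It combines a formula for the filtered covariance, a norm estimate for the prediction step, and a bound on $(A^{-1}+B^{-1})^{-1}$ into a nonlinear recursion that depends on the step. It then derives two quadratic conditions on the step under which the recursion contracts. Finally, it extracts a subsequence bounded away from zero, extends that lower bound to a whole tail, and contradicts it by geometric decay.

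2. In the classical information form of the Kalman Filter, each observation adds its precision to that of the prediction. Bocquet et al. [1] use this form to study the collapse of the covariance when there is no model noise. Rawlings, Quah and Müller [6] study stability for time-invariant systems through the underlying least squares problem.

3. Deyst and Price [2] study stability by measuring the error in the norm given by the inverse covariance. Majda and Tong [3] apply this idea to filters with inflation.

We keep one ingredient of Patel's proof, the bound on $(A^{-1}+B^{-1})^{-1}$, and read it as the addition of precisions. The simplification is that *the predicted and filtered covariances have the same limit superior in norm*. Their precisions differ by at least a fixed amount, so this common value must be zero. Taking upper limits in a recursion is a standard device. Here it replaces the prediction estimate, the step-dependent recursion, both quadratic conditions, the subsequence argument and the geometric decay.

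The complete proof consists of (2.3), (2.4) and the paragraph following Theorem 3.1, and it invokes no result of [4]. So that both of Patel's theorems are covered, subsection 3.2 treats the bias, using the idea in item 3.

## 2. Statistical Filtering along an Iterate Sequence

We recall the setting of [4, subsection 3.1]. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $\|u\|_M^2=u'Mu$, and $\preceq$ is the semidefinite order.

**2.1. The Hidden Markov Model.** Fix a deterministic sequence $\{x_0,x_1,\ldots\}\subset\mathbb R^d$ with steps $h_i=x_i-x_{i-1}$, and let $W_0,W_1,\ldots$ be independent copies of $W$. The states, observations and transition matrices are

$$z_i=\begin{bmatrix}F(x_i)\\ \nabla F(x_i)\end{bmatrix},\qquad Y_i=\begin{bmatrix}f(x_i,W_i)\\ \nabla f(x_i,W_i)\end{bmatrix},\qquad A_i=\begin{bmatrix}1&h_i'\\0&I\end{bmatrix}.$$

Thus $\mathbb E[Y_i]=z_i$. As in [4], we assume throughout that the covariances $\Gamma_i=\operatorname{Cov}(Y_i)$ satisfy $0\prec\Gamma_i\preceq\gamma I$ for some $\gamma<\infty$.

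**2.2. The Statistical Filter.** Write $Z_i$ for the filtered estimate of $z_i$, denoted $(\hat F_i(x_i),\hat G_i(x_i))$ in [4], and let $\Sigma_i=\operatorname{Cov}(Z_i)$. The filter starts at $Z_0=Y_0$. For $i\ge1$, the prediction (the "analysis state" of [4]) is $A_iZ_{i-1}$. Its covariance and inflated covariance are

$$\bar\Sigma_i=A_i\Sigma_{i-1}A_i',\qquad \tilde\Sigma_i=\bar\Sigma_i+T_i, \tag{2.1}$$

where the correction $T_i\succeq0$ is deterministic. The next estimate is

$$Z_i=\operatorname*{argmin}_{z\in\mathbb R^{d+1}}\left\{\|z-Y_i\|^2_{\Gamma_i^{-1}}+\|z-A_iZ_{i-1}\|^2_{\tilde\Sigma_i^{-1}}\right\}. \tag{2.2}$$

With $J_i=\Gamma_i^{-1}+\tilde\Sigma_i^{-1}$, the normal equation of (2.2) is

$$J_iZ_i=\Gamma_i^{-1}Y_i+\tilde\Sigma_i^{-1}A_iZ_{i-1}. \tag{2.3}$$

The two terms on the right are independent, so taking covariances gives

$$J_i\Sigma_iJ_i=\Gamma_i^{-1}+\tilde\Sigma_i^{-1}\bar\Sigma_i\tilde\Sigma_i^{-1}. \tag{2.4}$$

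All of these inverses exist, even when $T_i=0$. Indeed, $\Sigma_0=\Gamma_0\succ0$. If $\Sigma_{i-1}\succ0$, then $\tilde\Sigma_i\succeq\bar\Sigma_i\succ0$ because $A_i$ is invertible, and then $\Sigma_i\succ0$ by (2.4).

## 3. Convergence of the Estimates

**3.1. The Variance.** Patel's Theorem 3.4 is the case $x_i\to x^*$, $T_i=c\|h_i\|I$ of the following result.

THEOREM 3.1. *In the setting of section 2, if $h_i\to0$ and $T_i\to0$, then $\Sigma_i\to0$.*

*Proof.* Since $\bar\Sigma_i\preceq\tilde\Sigma_i$, (2.4) gives $J_i\Sigma_iJ_i\preceq J_i$, that is, $\Sigma_i\preceq J_i^{-1}$. Hence

$$\frac1{\|\Sigma_i\|}\ \ge\ \lambda_{\min}\left(\Gamma_i^{-1}+\tilde\Sigma_i^{-1}\right)\ \ge\ \frac1\gamma+\frac1{\|\tilde\Sigma_i\|}. \tag{3.1}$$

In particular, $\|\Sigma_i\|\le\gamma$. As $A_i\to I$ and $T_i\to0$, (2.1) now gives $\tilde\Sigma_i-\Sigma_{i-1}\to0$. Therefore $\|\Sigma_i\|$ and $\|\tilde\Sigma_i\|$ have the same finite limit superior, $s$. If $s>0$, taking lower limits in (3.1) gives $1/s\ge1/\gamma+1/s$, which is impossible. ∎

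**3.2. The Bias.** The proof of Theorem 3.5 in [4] relies on a Euclidean contraction bound that can fail (see section 4). We obtain a contraction by measuring the bias against the covariance instead. Define

$$b_i=\mathbb E[Z_i]-z_i,\qquad V_i=\|b_i\|^2_{\Sigma_i^{-1}},\qquad r_i=A_iz_{i-1}-z_i.$$

Then $V_0=0$. Since (3.1) was derived without any assumption on $h_i$ or on the size of $T_i$, we always have

$$\|b_i\|^2\le\|\Sigma_i\|V_i\le\gamma V_i. \tag{3.2}$$

The two blocks of $-r_i$ are $\int_0^1[\nabla F(x_{i-1}+th_i)-\nabla F(x_{i-1})]'h_i\,dt$ and $\nabla F(x_i)-\nabla F(x_{i-1})$. So, if $\nabla F$ is $L$-Lipschitz,

$$\|r_i\|\le\tfrac12L\|h_i\|^2+L\|h_i\|. \tag{3.3}$$

LEMMA 3.2. *In the setting of section 2, if $T_i=c_iI$ with $c_i>0$, then*

$$V_i\le\frac{\gamma}{\gamma+2c_i}V_{i-1}+\frac{\gamma}{c_i^2}\|r_i\|^2. \tag{3.4}$$

*If instead $T_i=0$ and $h_i=0$, then $V_i\le V_{i-1}$.*

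*Proof.* Let $C=\tilde\Sigma_iJ_i$ and $N=C\Sigma_iC'$. Taking expectations in (2.3) and subtracting $J_iz_i$ gives $Cb_i=A_ib_{i-1}+r_i$. Since $C$ and $A_i$ are invertible,

$$V_i=\|A_ib_{i-1}+r_i\|^2_{N^{-1}},\qquad V_{i-1}=\|A_ib_{i-1}\|^2_{\bar\Sigma_i^{-1}}.$$

By (2.4),

$$N=\bar\Sigma_i+\tilde\Sigma_i\Gamma_i^{-1}\tilde\Sigma_i\ \succeq\ \bar\Sigma_i+\frac{(\bar\Sigma_i+c_iI)^2}{\gamma}\ \succeq\ \frac{\gamma+2c_i}{\gamma}\bar\Sigma_i+\frac{c_i^2}{\gamma}I.$$

Call the last two summands $P$ and $Q$. The formula $\|u\|^2_{M^{-1}}=\max_w(2w'u-w'Mw)$, valid for $M\succ0$, shows that $\|u+v\|^2_{N^{-1}}\le\|u\|^2_{P^{-1}}+\|v\|^2_{Q^{-1}}$. With $u=A_ib_{i-1}$ and $v=r_i$, this is (3.4). If $T_i=0$ and $h_i=0$, then $r_i=0$, and $N\succeq\bar\Sigma_i$ gives $V_i\le V_{i-1}$. ∎

Patel's Theorem 3.5 is the case $x_i\to x^*$ of the next result.

THEOREM 3.3. *In the setting of section 2, suppose that $\nabla F$ is Lipschitz, $h_i\to0$, and $T_i=cI$ for some $c>0$. Then $b_i\to0$.*

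*Proof.* Let $q=\gamma/(\gamma+2c)<1$. Iterating (3.4) gives $V_i\le\gamma c^{-2}\sum_{j=1}^iq^{i-j}\|r_j\|^2$. This tends to zero because $r_j\to0$ by (3.3). Now apply (3.2). ∎

Making the bias and variance vanish together is left as future work in [4]. Along a deterministic iterate sequence, an intermediate correction achieves this.

COROLLARY 3.4. *In the setting of section 2, suppose that $\nabla F$ is Lipschitz, $h_i\to0$, and $T_i=c\|h_i\|^\alpha I$ with $c>0$ and $0<\alpha\le2/3$. Then $\mathbb E\|Z_i-z_i\|^2\to0$.*

*Proof.* Let $c_i=c\|h_i\|^\alpha$. The steps are bounded and $3\alpha\le2$, so by (3.3) both $c_i$ and $\|r_i\|^2/c_i^3$ are bounded over the indices with $h_i\ne0$. Hence there is a $D\ge0$ such that, for all these indices,

$$\frac{\gamma}{c_i^2}\|r_i\|^2\le\frac{2c_i}{\gamma+2c_i}D.$$

By Lemma 3.2 and induction, $V_i\le D$ for every $i$. By (3.2) and Theorem 3.1,

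$$\mathbb E\|Z_i-z_i\|^2=\operatorname{tr}\Sigma_i+\|b_i\|^2\le(d+1+D)\|\Sigma_i\|\to0.\qquad∎$$

We have not compared this corollary with the results in Patel's dissertation [5], and we claim no priority for it.

## 4. A Numerical Example

The passage from (3.10) to (3.11) in [4] uses the bound

$$\|\Gamma_i(\Gamma_i+\tilde\Sigma_i)^{-1}\|\le\frac{\gamma}{\gamma+c}\qquad\text{when } T_i=cI.$$

This holds if $\Gamma_i$ and $\tilde\Sigma_i$ commute, but not in general. Take $d=1$, $c=1$, $x_0=1$, and $x_i=0$ for $i\ge1$. Let $f(x,W)=W^{(1)}+\phi(x)W^{(2)}$, where $W$ is standard normal in $\mathbb R^2$, and $\phi$ is a polynomial that vanishes at $1$ and $0$ with slopes $2$ and $\sqrt{20}$, respectively. Then

$$\Gamma_0=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad \Gamma_1=\begin{bmatrix}1&0\\0&20\end{bmatrix},\qquad \tilde\Sigma_1=\begin{bmatrix}6&-4\\-4&5\end{bmatrix}.$$

The matrix $\Gamma_1(\Gamma_1+\tilde\Sigma_1)^{-1}$ sends $(10,17)'$, of squared length $389$, to $(2,20)'$, of squared length $404$. Its norm therefore exceeds one. Our proof of the bias theorem is longer than the one printed in [4], but it avoids this step and shows that the theorem holds as stated.

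## 5. Conclusions

Patel's variance theorem follows from two facts: each observation adds at least $1/\gamma$ to the precision, and the prediction step changes the covariance by a vanishing amount. Comparing upper limits turns these facts into a proof, without requiring convergent iterates or a particular form for the vanishing correction. When the gradient is Lipschitz, the same normal equation controls the bias.

Like the two theorems of [4], all of our results concern deterministic iterates. When an optimizer chooses the iterates from the observations, the weights in (2.3) become random and (2.4) need not hold. That case requires a separate analysis.
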